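# A Short Proof of the Lower Bound for Local Pan-Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local pan-privacy, introduced by Feldman, McMillan, Rothblum and Talwar (2025), requires the entire sequence of memory states on a device to be differentially private. Their main lower bound concerns counting how many of $n$ devices see an event during $T$ time steps. For constant $\varepsilon$, the error must be of order $\sqrt{nT}$, up to the trivial ceiling $n$. We give a short self-contained proof, with the optimal dependence on $\varepsilon$ and an explicit constant. The likelihood ratios of distinct input bits are uncorrelated, so events can be inserted one at a time at places where the estimate fails to keep up with the true count. A few more lines prove their conjecture that the factor $\sqrt T$ becomes $T$ when streams may contain arbitrarily many events.

## 1 Introduction

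A federated telemetry system records events on a device and later reports a privatized summary to a server. If the device is shared, the record itself may expose one user's activity to the next. Feldman, McMillan, Rothblum and Talwar [FMRT25] model this threat by an intruder who reads the device's memory after every update. They call an algorithm *locally pan-private* if the intruder's view is differentially private.

Their basic task is CountNonZero. Each of $n$ devices reads $T$ bits, and the server estimates how many devices read at least one 1. For constant $\varepsilon$, ordinary local privacy permits error $O(\sqrt n)$. The main lower bound of [FMRT25], their Theorem 9, shows that information-theoretic protection against intrusions costs a further factor $\sqrt T$. This is the theorem we reprove. We do not revisit the cryptographic results that it motivates.

**Theorem 1** (Informal version of Theorem 3; due to [FMRT25]). *For $\varepsilon=1$, locally pan-private estimation of CountNonZero has expected error $\Omega(\min\{n,\sqrt{nT}\})$. This holds even if privacy and accuracy are required only on streams with at most one 1.*

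The original proof has four stages. It simulates each state update from a randomized response, using a theorem of Kairouz, Oh and Viswanath [KOV15]. It then symmetrizes these responses to a binomial count, and computes a total variation distance between two such counts. Finally, it refers to minimax techniques [DJW13] to pass from one device to $n$.

Our proof uses none of these stages and invokes no outside result beyond Cauchy–Schwarz. Inserting an event changes a single factor in the probability of an execution. An input bit cannot affect earlier states or other devices, so the resulting likelihood ratios are uncorrelated. It follows that, among the roughly $nT$ available places, there is one where a new event raises the expected truncated estimate by less than $3/4$. The true count rises by $1$. Repeating the insertion drives the two apart.

The same argument settles the conjecture in Section 7 of [FMRT25].

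**Theorem 2** (Informal version of Theorem 4). *For $\varepsilon=1$, if privacy is required on all streams, then the expected error is $\Omega(\min\{n,T\sqrt n\})$.*

### 1.1 Related Work

Pan-privacy is due to Dwork, Naor, Pitassi, Rothblum and Yekhanin [DNPRY10], and the cost of repeated intrusions for counting was studied in [DNPR10]. Amin, Joseph and Mao [AJM20] showed that pure pan-privacy against multiple intrusions is equivalent to sequentially interactive local privacy. The observation that each update must be private on its own appears there and in [FMRT25]. Square-root lower bounds for summation in the local model appear in [BNO08, CSS12]. They do not apply as black boxes to our $nT$ bits, because CountNonZero equals the sum only when each device has at most one event.

Hiding a single event at an unknown time is the idea of [FMRT25]. It also underlies privacy amplification by random allocation. For that scheme, Feldman and Shenfeld [FS25] compute Rényi divergences of integer order after a reduction to a non-adaptive randomizer. Our second-moment bound is in substance the case of order two, obtained without the reduction.

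The remaining ingredients are classical. Bounding a change in expectation by the variance of a likelihood ratio is the method of Hammersley [Ham50] and Chapman and Robbins [CR51]. The variance estimate is the Bhatia–Davis inequality [BD00], whose one-line proof we include. Choosing an input bit of small influence by averaging is familiar from hybrid arguments such as [BBBV97]. Our contribution is to apply these ideas to all idle devices at once and iterate. This also removes the need for a prior on inputs, tensorization of a divergence, or concentration of the true count.

**Organization:** Section 2 fixes the model. Section 3 contains the whole proof of the lower bound, and Section 4 adapts it to prove the conjecture. Section 5 concludes. Appendix A, which the proofs do not use, discusses tightness and the one-device statement of [FMRT25].

## 2 Definitions and Preliminaries

We work in the model of [FMRT25]. Fix integers $n,T\ge1$ and a real $\varepsilon>0$, and put
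$$v=e^{\varepsilon}+e^{-\varepsilon}-2=\frac{(e^\varepsilon-1)^2}{e^\varepsilon}.$$

A device starts in a state $s_0$ and reads a stream $\mathbf x=(x_1,\dots,x_T)\in\{0,1\}^T$. At time $t$ it computes $s_t=\mathbf{State}_t(x_t;s_{t-1})$ using fresh randomness. We write
$$p_t(s'\mid s,b)=\Pr[\mathbf{State}_t(b;s)=s'],\qquad \mathbf{State}(\mathbf x)=(s_0,\dots,s_T).$$
As in [FMRT25], state spaces are discrete. Their size is unrestricted.

**Definition 2.1** (Local pan-privacy). An algorithm is *$\varepsilon$-locally pan-private on* a set $\mathcal X\subseteq\{0,1\}^T$ if, on every device, for all $\mathbf x,\mathbf x'\in\mathcal X$ and every state sequence $\mathbf s$,
$$\Pr[\mathbf{State}(\mathbf x)=\mathbf s]\le e^\varepsilon\Pr[\mathbf{State}(\mathbf x')=\mathbf s].$$

Let $\mathcal X_1=\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_T\}$ be the set of streams with at most one 1. Privacy on all streams implies privacy on $\mathcal X_1$.

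An *input* is a tuple $X=(\mathbf x^{(1)},\dots,\mathbf x^{(n)})$ of streams. Its CountNonZero value $S(X)$ is the number of nonzero streams. The server's state $\sigma$ and the devices' initial states may have any joint law $\mu$ that does not depend on $X$. An *execution* $\omega$ lists $\sigma$ and all states of all devices. Its probability on input $X$ is
$$P_X(\omega)=\mu\big(\sigma,s^{(1)}_0,\dots,s^{(n)}_0\big)\prod_{i=1}^n\prod_{t=1}^T p_t\big(s^{(i)}_t\mid s^{(i)}_{t-1},x^{(i)}_t\big).\tag{1}$$
We write $\mathbb E_X$ for expectation on input $X$.

**Definition 2.2.** An *estimate* $\hat S$ is a real-valued, possibly randomized, function of the execution.

This includes every estimate computed from the devices' messages $\mathbf{Out}(s_T^{(i)})$.

Finally, a device is *idle* in $X$ if its stream is $\mathbf 0$. A *free slot* is a pair $a=(i,t)$ with $i$ idle and $t\in[T]$. Setting the bit in that slot to 1 gives an input $X+a$ with $S(X+a)=S(X)+1$.

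## 3 Lower Bound

We prove the following explicit form of [FMRT25, Theorem 9].

**Theorem 3.** *Suppose that an algorithm is $\varepsilon$-locally pan-private on $\mathcal X_1$, and that $nT\ge v$. Then for every estimate $\hat S$ there is an input $X\in\mathcal X_1^n$ with*
$$\mathbb E_X\big|\hat S-S(X)\big|\ \ge\ \frac1{16}\min\left\{n,\ \sqrt{\frac{nTe^\varepsilon}{(e^\varepsilon-1)^2}}\right\}.$$

Since $v<e^\varepsilon$, the hypothesis $nT\ge v$ is weaker than the original hypothesis $T\ge16e^\varepsilon$. The minimum with $n$ is not written in [FMRT25], but it is necessary: the constant estimate $n/2$ always has error at most $n/2$.

We first show that inserting an event in an average free slot has little effect on any bounded statistic.

**Lemma 3.1.** *Suppose that the algorithm is $\varepsilon$-locally pan-private on $\mathcal X_1$. Let $X$ have $m\ge1$ free slots, and let $f$ map executions to $[0,k]$. Then*
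$$\frac1m\sum_{a\text{ free}}\big(\mathbb E_{X+a}f-\mathbb E_Xf\big)\le\frac k2\sqrt{\frac vm}.$$

*Proof.* Let $a=(i,t)$ be free. Privacy for the streams $\mathbf 0$ and $\mathbf e_t$, applied to device $i$'s factors in (1), gives $e^{-\varepsilon}P_X\le P_{X+a}\le e^\varepsilon P_X$. On the common support of these laws, all factors but one cancel in the ratio
$$L_a:=\frac{P_{X+a}}{P_X}=\frac{p_t(s^{(i)}_t\mid s^{(i)}_{t-1},1)}{p_t(s^{(i)}_t\mid s^{(i)}_{t-1},0)}.$$
We have $\mathbb E_XL_a=1$. Taking expectations in $(e^\varepsilon-L_a)(L_a-e^{-\varepsilon})\ge0$ therefore gives $\mathbb E_XL_a^2\le 1+v$. So $L_a$ has variance at most $v$.

Now let $b=(j,u)$ be a different free slot, where without loss of generality $u\ge t$. Its bit is read either by another device or after time $t$, so it does not affect the law of $(s^{(i)}_{t-1},s^{(i)}_t)$. Hence
$$\mathbb E_X[L_aL_b]=\mathbb E_{X+b}L_a=\mathbb E_XL_a=1.$$
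The ratios are thus uncorrelated, and $Z=\frac1m\sum_a(L_a-1)$ satisfies $\mathbb E_XZ=0$ and
$$\mathbb E_XZ^2\le v/m.\tag{2}$$
By Cauchy–Schwarz, the left side of the lemma is
$$\mathbb E_X[fZ]=\mathbb E_X\big[(f-\tfrac k2)Z\big]\le\frac k2\sqrt{\frac vm}.\qquad\square$$

We now insert events one at a time.

*Proof of Theorem 3.* Let $\alpha$ be the largest expected error over $\mathcal X_1^n$. Put $M=\min\{n,\sqrt{nT/v}\}$ and $k=\lceil M/2\rceil$. Since $1\le M\le n$, we have $k\le M$ and $k-1<n/2$. Let $f(\omega)$ be $\min\{|\hat S|,k\}$, averaged over the estimator's own randomness.

Start from the all-zero input $X_0$. For $j<k$, suppose we have built $X_j\in\mathcal X_1^n$ with $S(X_j)=j$. It has at least $nT/2$ free slots. By Lemma 3.1, filling one of them gives an input $X_{j+1}\in\mathcal X_1^n$ with
$$\mathbb E_{X_{j+1}}f-\mathbb E_{X_j}f\le\frac k2\sqrt{\frac{2v}{nT}}\le\frac1{\sqrt2}<\frac34.$$
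Since $k-|\hat S-k|\le\min\{|\hat S|,k\}\le|\hat S|$, accuracy on $X_k$ and on $X_0$ yields
$$k-\alpha\ \le\ \mathbb E_{X_k}f\ \le\ \mathbb E_{X_0}f+\frac{3k}4\ \le\ \alpha+\frac{3k}4.$$
Thus $\alpha\ge k/8\ge M/16$. $\square$

## 4 Streams with Arbitrarily Many Events

When all streams must be protected, the $T$ updates on a device share one privacy budget. This improves (2), and the rest of the proof is unchanged.

**Theorem 4.** *Suppose that an algorithm is $\varepsilon$-locally pan-private on $\{0,1\}^T$, and that $nT^2\ge\varepsilon(e^\varepsilon-1)$. Then for every estimate $\hat S$ there is an input $X\in\mathcal X_1^n$ with*
$$\mathbb E_X\big|\hat S-S(X)\big|\ \ge\ \frac1{16}\min\left\{n,\ T\sqrt{\frac{n}{\varepsilon(e^\varepsilon-1)}}\right\}.$$

*Proof.* Use the notation of Lemma 3.1. Fix an idle device $i$ and an execution in the support of $P_X$, and abbreviate $L_t=L_{(i,t)}$. For every $A\subseteq[T]$, privacy for $\mathbf 0$ and the indicator stream of $A$ gives, by (1),
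$$e^{-\varepsilon}\le\prod_{t\in A}L_t\le e^\varepsilon.\tag{3}$$
This holds for all $A$ simultaneously, so we may choose $A$ after seeing the execution. Put $Z_i=\sum_t(L_t-1)$. The choices $A=[T]$ and $A=\{t:L_t>1\}$ give
$$-\varepsilon\le\sum_t\ln L_t\le Z_i\le\sum_{t:L_t>1}(L_t-1)\le\Big(\prod_{t:L_t>1}L_t\Big)-1\le e^\varepsilon-1.$$
Since $\mathbb E_XZ_i=0$, taking expectations in $(e^\varepsilon-1-Z_i)(Z_i+\varepsilon)\ge0$ gives $\mathbb E_XZ_i^2\le\varepsilon(e^\varepsilon-1)$.

There are $m/T$ idle devices, their variables $Z_i$ are uncorrelated, and $Z=\frac1m\sum_iZ_i$. So (2), and hence Lemma 3.1, holds with $w=\varepsilon(e^\varepsilon-1)/T$ in place of $v$. The proof of Theorem 3 uses $v$ only through that lemma and the hypothesis $nT\ge v$. Replacing $v$ by $w$ there proves the claim. $\square$

## 5 Conclusions

The lower bound for local pan-privacy follows from the fact that the likelihood ratios of distinct input bits are uncorrelated. Bounding their variance one slot at a time gives the $\sqrt T$ gap of [FMRT25]. Bounding it one device at a time gives the conjectured gap of $T$.

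The hard inputs in Theorem 4 still have at most one event per device, since the other streams enter only through privacy. We have not determined how much more error is forced by requiring accuracy on those streams as well.

## References

[AJM20] K. Amin, M. Joseph and J. Mao. Pan-private uniformity testing. COLT 2020. arXiv:1911.01452.

[BBBV97] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing* 26, 1997.

[BD00] R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly* 107, 2000.

[BNO08] A. Beimel, K. Nissim and E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO 2008.

[CR51] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22, 1951.

[CSS12] T-H. H. Chan, E. Shi and D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.

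[DJW13] J. C. Duchi, M. I. Jordan and M. J. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.

[DNPR10] C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum. Differential privacy under continual observation. STOC 2010.

[DNPRY10] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum and S. Yekhanin. Pan-private streaming algorithms. ICS 2010.

[FMRT25] V. Feldman, A. McMillan, G. N. Rothblum and K. Talwar. Local pan-privacy for federated analytics. ICML 2025, PMLR 267:16573–16588. Our numbering follows arXiv:2503.11850.

[FS25] V. Feldman and M. Shenfeld. Privacy amplification by random allocation. arXiv:2502.08202, 2025.

[Ham50] J. M. Hammersley. On estimating restricted parameters. *Journal of the Royal Statistical Society B* 12, 1950.

[KOV15] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[WBLJ17] T. Wang, J. Blocki, N. Li and S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security 2017.

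## A On Tightness and the One-Device Bound

**Theorem 3 is tight for $T\ge v$.** We use the optimized unary encoding of [WBLJ17]. Let $q=1/(e^\varepsilon+1)$. At time $t$ the device appends to its state a bit $y_t$, which equals 1 with probability $1/2$ if $x_t=1$ and with probability $q$ otherwise. At the end it sends all $T$ bits.

The likelihood ratio of any stream in $\mathcal X_1$ against $\mathbf 0$ lies between $\frac1{2(1-q)}$ and $\frac1{2q}$. These endpoints have ratio $e^\varepsilon$, so the algorithm is $\varepsilon$-locally pan-private on $\mathcal X_1$. On $\mathcal X_1^n$, the estimate
$$\hat S=\sum_{i,t}\frac{y_t^{(i)}-q}{1/2-q}$$
is unbiased. Its summands are independent, with variances $4/v+x_t^{(i)}$. The total variance is at most $4nT/v+n\le5nT/v$. Either this estimate or the constant $n/2$ therefore matches Theorem 3 up to an absolute constant.

**The one-device bound.** Theorem 8 of [FMRT25] is an intermediate statement about the total variation distance between the messages on a zero and a nonzero stream. We did not need it, but it follows at once. In Lemma 3.1, take $n=k=1$ and let $f$ be the conditional probability that the message lies in a given set. For a uniformly random $\tau\in[T]$, this gives
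$$TV\big(\mathbf{Out}(\mathbf{State}(\mathbf 0)),\ \mathbf{Out}(\mathbf{State}(\mathbf e_\tau))\big)\le\frac{e^\varepsilon-1}{2\sqrt{Te^\varepsilon}}.$$
This is the bound produced by the binomial calculation in [FMRT25], with the same constant.

If privacy holds only on $\mathcal X_1$, the time $\tau$ must be random, since the algorithm above has distance $1/2-q$ for every fixed time. If privacy holds on all streams, a fixed time suffices. Indeed, (3) gives
$$\sum_{t=1}^T TV\big(\mathbf{State}(\mathbf 0),\mathbf{State}(\mathbf e_t)\big)=\mathbb E_{\mathbf 0}\sum_{t:L_t<1}(1-L_t)\le\mathbb E_{\mathbf 0}\sum_{t:L_t<1}\ln\frac1{L_t}\le\varepsilon.$$
Some $t$ thus has distance at most $\varepsilon/T\le\sqrt{v/T}$, and applying $\mathbf{Out}$ cannot increase it.
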